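# A Short Proof of the Inner Bound for Robust Key Agreement

Claude

*Autonomous unpublished manuscript*

*Abstract*—Two parties wish to produce the same random key, which need not be secret, in two rounds of communication. An adversary sees every message and may replace up to $t$ of them. We give a short proof of the Chan–Cai–Grant inner bound on the zero-error key rate, for all parameters covered by their theorem. Neither party counts errors, and a one-bit flag replaces the original $\lceil\log(t+1)\rceil$-bit header. For sufficiently long messages, with at least $t$ forward and $2t$ backward links, a separate argument determines the capacity up to an additive term independent of the message length.

## I. INTRODUCTION

Parties who run a randomized protocol together often need a common seed, even when they have no reason to hide it. Generating such a seed from correlated sources or over noisy channels is a classical problem [1], [2]. Chan, Cai and Grant [3] studied a version in which errors are chosen by an adversary, who has a single budget for both directions of communication. Their main result [3, Theorem 2] is a lower bound on the two-round zero-error capacity. It shows that interaction can do better than sending a protected key in each direction.

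The underlying idea, which is theirs and which we retain, is that errors spent on the first round are unavailable in the second. In their proof, the only one known to us, the receiver decodes up to a threshold and counts the errors. He selects a backward code from a family indexed by this count, and announces the index in a header on every link. The rate is then minimized over the number of forward errors. Agreement and the entropy estimate are left to the reader.

The counting can be dropped. Our receiver asks only whether *exactly one* codeword could have produced what he received. If so, he knows what was sent. If not, the triangle inequality limits the adversary's remaining budget. Two backward codes therefore suffice, and the sender decodes in one step. The rate follows by bounding the probability of a single key value, which also handles attacks that depend on the transmitted word. The one-bit flag that separates the two codes appears for $t=1$ in [3, Examples 2 and 3], and their union is a code with unequal message protection, as studied for instance in [4].

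For long messages even the two cases can be avoided: the parties agree on the *corrupted* first-round word, using one Reed–Solomon code across both rounds. This adapts the standard method of reconciling nearby strings by sending parity symbols (see [5, Section 2.3]). Recovery of a corrupted word by its sender is also used by Spini and Zémor [6] for perfectly secure message transmission.

Section II describes the model. Section III contains the complete proof of the inner bound. Section IV, on which that proof does not depend, treats long messages. We do not consider the multi-round and random-error extensions in [3].

*Notations:* Logarithms are binary. Bold letters denote words, and $d_H$ counts the positions in which two words have different symbols. Let $A_m(n,d)$ be a largest set of words of length $n$ over the alphabet $\{0,1\}^m$ with pairwise distances at least $d$. It is the whole space if $d\le1$, and a single word if $d>n$.

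## II. PROBLEM FORMULATION

Fix integers $m,n_1,n_2\ge1$ and $t\ge0$. There are $n_1$ forward links from Alice to Bob and $n_2$ backward links, each carrying one symbol of $\{0,1\}^m$.

Alice sends a random word $\mathbf x$ of length $n_1$, and Bob receives $\hat{\mathbf x}$. Using $\hat{\mathbf x}$ and fresh randomness, Bob chooses a reply $\mathbf y$ of length $n_2$, and Alice receives $\hat{\mathbf y}$. The adversary, Eve, chooses each received word, possibly at random, knowing everything transmitted so far. Her only constraint is

$$d_H(\mathbf x,\hat{\mathbf x})+d_H(\mathbf y,\hat{\mathbf y})\le t. \tag{1}$$

Finally, Alice outputs a key $g_a(\mathbf x,\hat{\mathbf y})$ and Bob outputs a key $g_b(\mathbf y,\hat{\mathbf x})$.

## III. ZERO-ERROR KEY AGREEMENT

*Definition 1:* A scheme has *zero error* if, under every attack, the two outputs are equal with probability one. Its *rate* is the minimum, over attacks, of the entropy $H(K)$ of the common key $K$. The *zero-error capacity* is the supremum of the rates of such schemes.

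### A. Example

*Example 1:* Take $n_1=4$, $n_2=5$, $t=2$ and $m\ge2$. Alice sends $(a,a,a,a)$ for a uniform symbol $a$, so Bob sees $a$ at least twice. If no other symbol occurs twice, he knows $a$. He then repeats a random symbol beginning with 0 on all five links, and the key consists of both symbols. Otherwise Eve has used her whole budget. Bob then sends five independent random symbols beginning with 1, and these form the key. The majority of the first bits tells Alice which case occurred. The rate is at least $\min(2m-1,5m-5)=2m-1$.

### B. Generalization

For integers $0\le h\le m$ and $t<d\le n_1$, put

$$R_h(d)=\log\min\Big(|A_m(n_1,d)|\,|A_{m-h}(n_2,2t+1)|,\ \ |A_{m-h}(n_2,2(2t-d)+1)|\Big).$$

Let $\ell=\lceil\log(t+1)\rceil$. Then $R_\ell(d)$ is the quantity written $\min(\Omega_m(d,0),\Omega_m(d,d-t))$ in [3]. We prove the bound with $h=1$, under a weaker assumption on $n_2$.

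*Theorem 1:* Suppose that $t<d\le n_1$ and $n_2>3t-d$. There is a zero-error scheme in which, under every attack, each key value has probability at most $2^{-R_1(d)}$. In particular, its rate is at least $R_1(d)$.

*Proof:* Let $s=2t-d$ and $\mathcal C=A_m(n_1,d)$. Form $\mathcal B_0$ from $A_{m-1}(n_2,2t+1)$ by prefixing every symbol with 0, and $\mathcal B_1$ from $A_{m-1}(n_2,2s+1)$ by prefixing every symbol with 1. Take the Hamming balls of radius $t$ about the words of $\mathcal B_0$ and of radius $s$ about the words of $\mathcal B_1$ (empty if $s<0$). These balls are pairwise disjoint, since two centres are at distance more than $2t$ within $\mathcal B_0$, more than $2s$ within $\mathcal B_1$, and $n_2>t+s$ otherwise.

Alice sends a uniform $\mathbf x\in\mathcal C$. Bob lists the words of $\mathcal C$ within distance $t$ of $\hat{\mathbf x}$. By (1), the list contains $\mathbf x$.

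- If it contains nothing else, he sends a uniform $\mathbf y\in\mathcal B_0$ and takes the key $(\mathbf x,\mathbf y)$.
- Otherwise he sends a uniform $\mathbf y\in\mathcal B_1$ and takes the key $\mathbf y$.

In the first case $d_H(\mathbf y,\hat{\mathbf y})\le t$. In the second, the list contains some $\mathbf x'\ne\mathbf x$, so

$$d_H(\mathbf x,\hat{\mathbf x})\ge d_H(\mathbf x,\mathbf x')-d_H(\mathbf x',\hat{\mathbf x})\ge d-t,$$

and (1) gives $d_H(\mathbf y,\hat{\mathbf y})\le s$. In both cases, $\mathbf y$ is the centre of the unique ball containing $\hat{\mathbf y}$. Alice thus learns $\mathbf y$, and hence which case occurred. As she also knows $\mathbf x$, she obtains Bob's key.

A key value $(\mathbf u,\mathbf v)$ requires Alice to draw $\mathbf u$ from $\mathcal C$ and Bob then to draw $\mathbf v$ from $\mathcal B_0$. Whatever Eve does, this has probability at most $1/(|\mathcal C||\mathcal B_0|)$. A key value $\mathbf v$ requires Bob to draw $\mathbf v$ from $\mathcal B_1$, which has probability at most $1/|\mathcal B_1|$. Both bounds are at most $2^{-R_1(d)}$, so $H(K)\ge R_1(d)$. ∎

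*Corollary 1 (Inner bound of [3, Theorem 2]):* Suppose that $n_2>2t$, and that $n_1>t$ and $m\ge\ell$ so that the following expression is defined. The zero-error capacity is at least

$$\max_{t<d\le n_1}R_\ell(d). \tag{2}$$

*Proof:* If $t\ge1$, then $\ell\ge1$, and padding symbols with zeros shows that $R_1(d)\ge R_\ell(d)$. Theorem 1 applies because $n_2>2t>3t-d$. If $t=0$, exchanging uniform words gives rate $(n_1+n_2)m\ge R_0(d)$. ∎

**Remark:** If $d>2t$, Bob's list always has one element. The scheme then achieves the first term in the minimum, so the result does not depend on how one interprets a negative distance in the second.

## IV. LONG MESSAGES

By (1), Alice's view $(\mathbf x,\hat{\mathbf y})$ is within distance $t$ of Bob's view $(\hat{\mathbf x},\mathbf y)$. It is therefore enough for Bob to make his own view a word of a $t$-error-correcting code. When the alphabet is large, this is nearly optimal.

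*Theorem 2:* Suppose that $a=n_1-t\ge0$ and $b=n_2-2t\ge0$. The zero-error capacity is at most $(a+b)m=(n_1+n_2-3t)m$. If also $2^m\ge n_1+n_2$, it is at least

$$(a+b)m-\log\binom{n_1}{t}. \tag{3}$$

*Proof:* Let $q=2^m$. For the lower bound, evaluate the polynomials over $\mathbb F_q$ of degree less than $n_1+b$ at $n_1+n_2$ distinct points. The resulting Reed–Solomon code [7] has distance at least $2t+1$, since distinct polynomials agree at fewer than $n_1+b$ points. By interpolation, every word of length $n_1$ is a prefix of exactly $q^b$ codewords.

Alice sends a uniform $\mathbf x\in\mathbb F_q^{n_1}$. Bob extends $\hat{\mathbf x}$ uniformly to a codeword $(\hat{\mathbf x},\mathbf y)$, takes this codeword as the key, and sends $\mathbf y$. Alice finds the key by decoding $(\mathbf x,\hat{\mathbf y})$. A key value $(\mathbf u,\mathbf v)$ requires $\mathbf x$ to agree with $\mathbf u$ on some $a$ positions, and Bob then to draw $\mathbf v$. Its probability is at most $\binom{n_1}{t}q^{-a}q^{-b}$, which proves (3).

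For the upper bound, we apply Singleton's projection argument [8] to each round. Fix a zero-error scheme. Group the words that Alice sends with positive probability according to their last $a$ symbols, and choose a representative of each group. Let Eve replace $\mathbf x$ by its representative $\mathbf x^*$, which changes at most $t$ symbols, and leave the reply alone. The key is $g_b(\mathbf y,\mathbf x^*)$, and $\mathbf x^*$ takes at most $q^a$ values.

Suppose that two possible replies $\mathbf y,\mathbf y'$ to $\mathbf x^*$ have the same last $b$ symbols. Then $d_H(\mathbf y,\mathbf y')\le2t$, so some word $\mathbf z$ is within distance $t$ of both. Consider a second attack, in which Eve leaves the first round alone and changes either of these replies to $\mathbf z$. Alice sends $\mathbf x^*$ with positive probability, so zero error forces

$$g_b(\mathbf y,\mathbf x^*)=g_a(\mathbf x^*,\mathbf z)=g_b(\mathbf y',\mathbf x^*).$$

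Under the first attack, the key is therefore determined by $\mathbf x^*$ and the last $b$ symbols of $\mathbf y$. It takes at most $q^{a+b}$ values. ∎

**Remark:** When $m\ge\max(2\ell,\log(n_1+n_2))$, the bound (3) gives another proof of Corollary 1. Under the assumptions of that corollary, $b\ge1$ and $e=d-t\ge1$. The Singleton bound [8] states that $\log|A_m(n,\delta)|\le(n-\delta+1)m$ for $\delta\le n$, and so

$$R_\ell(d)\le\min\big((a-e+1)m+b(m-\ell),\ (b+2e)(m-\ell)\big). \tag{4}$$

Since $\binom{n_1}{t}=\prod_{j=1}^{a}\frac{t+j}{j}\le(t+1)^a$, the rate (3) is at least $(a+b)m-a\ell$. If $a\ge2e$, this is at least the second term of (4). If $a\le2e-1$, subtracting the first term leaves

$$(e-1)m-(a-b)\ell\ge(e-1)(m-2\ell)\ge0.$$

Moreover, if $a\ge3$, then (4) is at most $(a+b-1)m$: use the first term for $e\ge2$ and the second for $e=1$. Thus (2) is strictly below capacity when $n_1\ge t+3$ and $m$ is sufficiently large.

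## V. CONCLUSION

The two-round inner bound of Chan, Cai and Grant follows from a uniqueness test at the receiver and a packing of balls of two radii. The argument needs only a one-bit flag, and it bounds the min-entropy of the key as well as its Shannon entropy. When $n_1\ge t$, $n_2\ge2t$ and $2^m\ge n_1+n_2$, a single code across both rounds comes within $\log\binom{n_1}{t}$ bits of the upper bound $(n_1+n_2-3t)m$.

## REFERENCES

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[2] S. Venkatesan and V. Anantharam, "The common randomness capacity of a pair of independent discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[3] T. Chan, N. Cai and A. Grant, "Robust key agreement schemes," arXiv:0901.4551, 2009.

[4] C. Schoeny, F. Sala, M. Gottscho, I. Alam, P. Gupta and L. Dolecek, "Context-aware resiliency: Unequal message protection for random-access memories," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

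[5] D. Belazzougui, "Efficient deterministic single round document exchange for edit distance," arXiv:1511.09229, 2015.

[6] G. Spini and G. Zémor, "Perfectly secure message transmission in two rounds," arXiv:1608.01909, 2016.

[7] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. Soc. Indust. Appl. Math.*, vol. 8, no. 2, 1960.

[8] R. C. Singleton, "Maximum distance $q$-nary codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 2, 1964.
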